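\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Optimal stopping with Bermudan strategies:\\ which non-linear evaluations make\\ the first hitting time optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textit{Abstract:}
Grigorova, Quenez and Yuan studied optimal stopping over Bermudan strategies under a monotone, local and time-consistent evaluation $\rho$. They proved that the first time when the value meets the pay-off is optimal, if $\rho$ has the monotone Fatou property and both $\rho$ and the value are left-upper-semicontinuous. We show that a weaker property of $\rho$, which we call closedness, suffices for all dominated left-upper-semicontinuous pay-offs. Under a Doob-type lower bound, closedness is also necessary for this conclusion to hold at all maturities.

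We then give criteria for closedness of cash-additive evaluations on $L^\infty$ along an infinite grid. We characterize the one-step operators which have a closed extension. Under the Fatou property, a uniform form of strict monotonicity implies closedness, while strict monotonicity alone does not. Under the Fatou property, and if no new information arrives at the horizon, we obtain two exact criteria. A convex evaluation dominating the conditional expectation is closed if and only if each density process with finite penalty is uniformly integrable. On a filtration with independent atomless noise at each date, an iteration of arbitrary probability distortions $g_k$ is closed if and only if $\sum_k\big(1-\int_0^1\sqrt{\hat g_k'}\,\big)<\infty$, where $\hat g_k$ is the least concave majorant of $g_k$.

\section{Introduction}

A basic principle of optimal stopping is that one should stop as soon as the value equals the pay-off. We ask which non-linear evaluations of the rewards obey this principle.

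For \emph{linear} expectations, we refer to \cite{CRS}, \cite{EK} and \cite{KQ}. \emph{Non-linear} problems in discrete time are treated by \cite{KS} for monetary utilities and by \cite{GQ} for $g$-evaluations. In continuous time, see \cite{BKY} for convex risk measures, \cite{BY} for $F$-expectations, and \cite{GIOQ} for $g$-evaluations with irregular pay-offs.

The closest work is that of \cite{GQY}, hereafter GQY. There the agent stops along a random grid $\theta_k\uparrow T$, and the rewards are assessed by abstract operators $\rho_{S,\tau}$. Theorem 2.3 of GQY states that the first hitting time is optimal under three continuity hypotheses: the monotone Fatou property of $\rho$, left-upper-semicontinuity (LUSC) of $\rho$, and LUSC of the value family. The Fatou and LUSC hypotheses on $\rho$ are retained in the later work on games \citep{GQYgames}, on multiple stopping \citep{GQYmulti}, and on the infinite horizon \citep{GA}.

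The LUSC of $\rho$ is restrictive. On an infinite grid, it forces every one-step operator to be continuous from above. It thus excludes an agent who gives a positive weight to the best outcome, even at a single date. On the other hand, it cannot simply be deleted (Subsection \ref{sub_counter}). We have two aims.

\begin{itemize}
\item[1.] The first is to find \textbf{the exact hypothesis on $\rho$}. We call it \emph{closedness}. It follows from LUSC, and it implies the optimality of the first hitting time for every dominated LUSC pay-off, with no assumption on the value family. Under a Doob-type lower bound, it is necessary for this conclusion to hold at all maturities. If $\rho$ is also strictly monotone, it is necessary even for the existence of optimal stopping times (Theorem \ref{thm_main}).

\item[2.] The second, which takes most of the paper, is to \textbf{decide when this hypothesis holds}. Here we consider cash-additive evaluations on $L^\infty$ and a strictly increasing grid.

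-- Given one-step operators, with no continuity or convexity, have a closed extension if and only if they satisfy a ``no escape'' condition (Theorem \ref{thm_onestep}).

-- Under the Fatou property, a uniform form of strict monotonicity implies closedness (Theorem \ref{thm_uniform}).

-- Assume the Fatou property and $\cf_T=\bigvee_k\cf_{\theta_k}$. A convex evaluation dominating the conditional expectation is closed if and only if each density process with finite penalty is uniformly integrable (Theorem \ref{thm_convex}).

-- Under the same two assumptions, and with independent atomless noise at each date, iterated distortions obey a dichotomy (Theorem \ref{thm_dicho}). If an explicit Hellinger-type series converges, the first hitting time is optimal for all bounded LUSC pay-offs. If it diverges, there are such pay-offs with values in $[0,1]$ for which the value is arbitrarily close to $1$ and the first hitting time earns $0$.
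\end{itemize}

Several of our tools have known antecedents. Improving a stopping rule repeatedly is a classical device of the linear theory \citep{CRS,Klass}. The extension of one-step operators through submartingales is borrowed from game-theoretic probability \citep{SV,TDD}, and a condition in the spirit of ``no escape'' appears in pathwise superhedging \citep{BF}. The long-run behaviour of convex risk measures and of their penalties is studied by \cite{FP} and \cite{AFP}. Our dichotomy is modelled on that of \cite{Kak}, and the passage to a concave majorant is familiar from rank-dependent utility \citep{XZ}.

Section \ref{sec_stop} contains the framework and the general theorem. Section \ref{sec_mon} gives the criteria for cash-additive evaluations. Section \ref{sec_ex} is devoted to examples, including the dichotomy. A variational formula is proved in the Appendix.

\section{Optimal stopping with closed evaluations}\label{sec_stop}

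\subsection{The framework}

We fix $T\in(0,+\infty]$, $p\in[1,+\infty]$, and a probability space with a complete right-continuous filtration $(\cf_t)_{t\in[0,T]}$. All relations between random variables hold almost surely. The exercise dates are stopping times $0=\theta_0\le\theta_1\le\cdots$ with $\theta_k\uparrow T$. The set $\Theta$ of \textbf{Bermudan strategies} consists of the stopping times $\tau$ with $\tau(\omega)\in\{\theta_k(\omega):k\in\N\}\cup\{T\}$. For $S\le U$ in $\Theta$, let $\Theta_{S,U}:=\{\tau\in\Theta:S\le\tau\le U\}$. This set is stable under $\wedge$, $\vee$, monotone limits, and pasting along countable $\cf_S$-measurable partitions. Since the grid can accumulate only at $T$, we have:
\begin{itemize}
\item[(G)] If $\tau_j\uparrow\tau$ in $\Theta$, then on the event where $(\tau_j)$ is not eventually constant, $\tau=T$ and $\tau_j=\theta_{k_j}$ for random indices $k_j\to\infty$.
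\end{itemize}

\begin{definition}
A family $(\xi(\tau),\tau\in\Theta)$ is \emph{admissible} if $\xi(\tau)$ is $\cf_\tau$-measurable and $\xi(\tau)=\xi(\tau')$ on $\{\tau=\tau'\}$. A \emph{pay-off} is an admissible family of elements of $L^p$. A pay-off $\xi$ is \emph{regular at} $U\in\Theta$ if it is dominated and LUSC, in the sense that
$$\sup_k|\xi(\theta_k\wedge U)|\in L^p\qquad\text{and}\qquad\limsup_{k\to\infty}\xi(\theta_k\wedge U)\le\xi(U).$$
\end{definition}

A pay-off regular at $U$ is regular at every $\nu\in\Theta_{0,U}$. Indeed, $\theta_k\wedge\nu=\nu$ for large $k$ on $\{\nu<T\}$, and $\nu=U$ on $\{\nu=T\}$.

An \textbf{evaluation} is a family of operators $\rho_{S,\tau}$, for $S\le\tau$ in $\Theta$, with the following properties. The numbering is that of GQY.
\begin{itemize}
\item[(i)] $\rho_{S,\tau}$ maps $L^p(\cf_\tau)$ into $L^p(\cf_S)$.
\item[(ii)] $\rho_{S,\tau}[\eta]=\rho_{S',\tau}[\eta]$ on $\{S=S'\}$.
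\item[(iii)] $\rho_{S,S}[\eta]=\eta$.
\item[(iv)] $\rho_{S,\tau}$ is non-decreasing.
\item[(v)] $\rho_{S,\sigma}\circ\rho_{\sigma,\tau}=\rho_{S,\tau}$ for $S\le\sigma\le\tau$.
\item[(vi)] If $\xi$ is a pay-off, $A\in\cf_S$, and $\tau=\tau'$ on $A$, then $\rho_{S,\tau}[\xi(\tau)]=\rho_{S,\tau'}[\xi(\tau')]$ on $A$.
\end{itemize}
It is \emph{strictly monotone} if $\eta\le\eta'$ and $\rho_{S,\tau}[\eta]=\rho_{S,\tau}[\eta']$ imply $\eta=\eta'$. The next two properties, used by GQY, are \textbf{not} assumed unless we say so.
\begin{itemize}
\item[(vii)] (Monotone Fatou property.) If $\eta_n\uparrow\eta$, all in $L^p(\cf_\tau)$, then $\rho_{S,\tau}[\eta_n]\uparrow\rho_{S,\tau}[\eta]$.
\item[(viii)] (LUSC at $\tau$.) If $S\le\tau_j\uparrow\tau$ and $\phi$ is a pay-off with $\sup_j|\phi(\tau_j)|\in L^p$, then $\limsup_j\rho_{S,\tau_j}[\phi(\tau_j)]\le\rho_{S,\tau}[\limsup_j\phi(\tau_j)]$.
\end{itemize}

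\subsection{The optimisation problem}

Let $\xi$ be a pay-off and let $U\in\Theta$ be a maturity (in GQY, $U=T$). We write $J(S,\tau):=\rho_{S,\tau}[\xi(\tau)]$ and
$$V(S):=\esssup_{\tau\in\Theta_{S,U}}J(S,\tau),\qquad S\in\Theta_{0,U}.$$
A strategy attaining this supremum is \emph{optimal} for $V(S)$. We do not assume that $V(S)$ is finite. By (iii), $V\ge\xi$ and $V(U)=\xi(U)$.

\begin{lemma}\label{lem_local}
If $A\in\cf_S\cap\cf_{S'}$ and $(S,\tau)=(S',\tau')$ on $A$, then $J(S,\tau)=J(S',\tau')$ on $A$. Moreover, $V(S)=V(S')$ on $\{S=S'\}$.
\end{lemma}

\begin{proof}
Let $\tau''$ equal $\tau$ on $A$ and $T$ elsewhere. By (vi), (ii) and (vi) again, $J(S,\tau)=J(S,\tau'')=J(S',\tau'')=J(S',\tau')$ on $A$. Now take $A=\{S=S'\}$. Given $\tau\in\Theta_{S,U}$, let $\tau'\in\Theta_{S',U}$ equal $\tau$ on $A$ and $U$ elsewhere. The first claim gives $J(S,\tau)\le V(S')$ on $A$, and we conclude by symmetry.
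\end{proof}

Let $\sigma_k:=(\theta_k\vee S)\wedge U$. The \textbf{first hitting time} $\nu_S$ is the first of the times $\sigma_k$ at which $V(\sigma_k)=\xi(\sigma_k)$, and it is $U$ if there is none. Then $\nu_S\in\Theta_{S,U}$, and Lemma \ref{lem_local} gives
\begin{equation}\label{eq_hit}
V(\nu_S)=\xi(\nu_S),\qquad V(\sigma)>\xi(\sigma)\ \text{ on }\{\sigma<\nu_S\},\ \text{ for all }\sigma\in\Theta_{S,U}.
\end{equation}
Thus $\nu_S$ is the least element of $\{\tau\in\Theta_{S,U}:V(\tau)=\xi(\tau)\}$, as in GQY.

\subsection{Optimal stopping times}

\begin{definition}[Closed evaluation]\label{def_closed}
An evaluation $\rho$ is \emph{closed at} $\tau\in\Theta$ if, for every pay-off $\phi$ regular at $\tau$ and every sequence $\tau_j\uparrow\tau$ in $\Theta$ such that
\begin{equation}\label{eq_strict}
\phi(\tau_j)<\rho_{\tau_j,\tau_{j+1}}[\phi(\tau_{j+1})]\quad\text{on }\{\tau_j<\tau\},\qquad j\in\N,
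\end{equation}
we have $\phi(\tau_0)\le\rho_{\tau_0,\tau}[\phi(\tau)]$. It is \emph{closed} if it is closed at every $\tau\in\Theta$.
\end{definition}

By (ii) and (iii), the two sides of \eqref{eq_strict} coincide on $\{\tau_j=\tau_{j+1}\}$. Hence \eqref{eq_strict} forces $\tau_j<\tau_{j+1}$ on $\{\tau_j<\tau\}$.

\begin{theorem}[Optimality of the first hitting time]\label{thm_main}
Let $\rho$ satisfy (i)--(vi), and let $U\in\Theta$ be the maturity.
\begin{itemize}
\item[1.] (Sufficiency.) Let $S\in\Theta_{0,U}$. If $\xi$ is regular at $\nu_S$ and $\rho$ is closed at $\nu_S$, then $\nu_S$ is optimal for $V(S)$. This applies in particular if $\rho$ is closed and $\xi$ is regular at $U$.
\item[2.] (Necessity.) Assume the lower bound
\begin{equation}\label{eq_doob}
\inf_k\rho_{\theta_k\wedge U,U}[\eta]\in L^p\qquad\text{for all }\eta\in L^p(\cf_U).
\end{equation}
If $\nu_S$ is optimal for every $S\in\Theta_{0,U}$ and every pay-off regular at $U$, then $\rho$ is closed at $U$.
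\item[3.] If $\rho$ is strictly monotone and $V(S)$ has an optimal strategy, then $\nu_S$ is the smallest one. For such $\rho$, the existence of optimal strategies is therefore enough in Statement 2.
\end{itemize}
\end{theorem}

The bound \eqref{eq_doob} holds if $p=\infty$ and $\rho$ preserves constants. It also holds for Lipschitz $g$-evaluations with $p=2$, by the standard estimate for BSDEs.

\begin{remark}[Comparison with Theorem 2.3 of GQY]\label{rem_compare}
LUSC at $\tau$ implies closedness at $\tau$. Indeed, \eqref{eq_strict} gives $\phi(\tau_0)\le\rho_{\tau_0,\tau_j}[\phi(\tau_j)]$ for all $j$, while (G) and regularity give $\limsup_j\phi(\tau_j)\le\phi(\tau)$.

Now let $\nu=\nu_{\theta_k}$. GQY assume that $V$ is $p$-integrable and LUSC along $(\theta_n\wedge\nu)_n$. Their proof applies (viii) to $V(\theta_n\wedge\nu)$, so it also uses $\sup_n|V(\theta_n\wedge\nu)|\in L^p$. Under these conditions, $\xi':=\xi\vee(V-1)$ is regular at $\nu$. Under (vii), $V$ is a supermartingale family (their Theorem 2.1), so $\xi'$ has the same value and the same first hitting time as $\xi$. Statement 1, applied to $\xi'$, gives their theorem.

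GQY derive the LUSC of $V$ from that of $\xi$ under the further hypothesis $\limsup_n\rho_{\theta_n,T}[\eta]\le\eta$. This hypothesis is not needed here.
\end{remark}

The proof rests on two ways of improving a strategy.

\begin{lemma}\label{lem_improve}
Let $\sigma\in\Theta_{0,U}$.
\begin{itemize}
\item[1.] If $\nu,\tau\in\Theta_{\sigma,U}$ and $V(\nu)=\xi(\nu)$, then $J(\sigma,\tau)\le J(\sigma,\tau\wedge\nu)$.
\item[2.] There is $\sigma'\in\Theta_{\sigma,U}$ with $J(\sigma,\sigma')\ge\xi(\sigma)$, the inequality being strict on $\{V(\sigma)>\xi(\sigma)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
1. By Lemma \ref{lem_local}, $J(\tau\wedge\nu,\tau)$ equals $\xi(\tau)$ on $\{\tau\le\nu\}$. On $\{\nu<\tau\}$, it equals $J(\nu,\tau\vee\nu)\le V(\nu)=\xi(\nu)$. Hence $J(\tau\wedge\nu,\tau)\le\xi(\tau\wedge\nu)$. We apply $\rho_{\sigma,\tau\wedge\nu}$ to both sides.

2. Choose $\tau_n\in\Theta_{\sigma,U}$ with $V(\sigma)=\sup_nJ(\sigma,\tau_n)$. Set $\sigma':=\tau_n$ on the $\cf_\sigma$-measurable event where $n$ is the first index with $J(\sigma,\tau_n)>\xi(\sigma)$. Set $\sigma':=\sigma$ where there is no such index. The claim follows from (vi).
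\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
1. Write $\nu=\nu_S$. Let $\tau\in\Theta_{S,U}$ and $\tau_0:=\tau\wedge\nu$. Given $\tau_j\in\Theta_{S,\nu}$, take $\tau_j'$ from Statement 2 of Lemma \ref{lem_improve}, and put $\tau_{j+1}:=\tau_j'\wedge\nu$. By \eqref{eq_hit} and the lemma,
$$\xi(\tau_j)<J(\tau_j,\tau_j')\le J(\tau_j,\tau_{j+1})\quad\text{on }\{\tau_j<\nu\}.$$
So the sequence increases strictly as long as it is below $\nu$, and (G) gives $\tau_j\uparrow\nu$. Closedness at $\nu$ yields $\xi(\tau_0)\le J(\tau_0,\nu)$. Therefore
$$J(S,\tau)\le J(S,\tau_0)\le\rho_{S,\tau_0}[J(\tau_0,\nu)]=J(S,\nu).$$

2. Let $\phi$ and $\tau_j\uparrow U$ be as in Definition \ref{def_closed}. For $\sigma\in\Theta$, set $M(\sigma):=\rho_{\sigma\wedge U,U}[\phi(U)]$ and $G_\sigma:=\{\sigma\ge U\}\cup\bigcup_j\{\sigma=\tau_j\}\in\cf_\sigma$. Define the pay-off
$$\xi(\sigma):=\phi(\sigma)\one_{G_\sigma}+\big(\phi(\sigma)\wedge(M(\sigma)-1)\big)\one_{G_\sigma^c}.$$
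We have $\xi\le\phi$, with equality at $U$ and at each $\tau_j$. Together with \eqref{eq_doob}, this shows that $\xi$ is regular at $U$.

Let $\sigma\in\Theta_{\tau_0,U}$. On $G_\sigma^c$, we have $V(\sigma)\ge M(\sigma)>\xi(\sigma)$. On $\{\sigma=\tau_j<U\}$, we have $V(\sigma)\ge J(\tau_j,\tau_{j+1})>\xi(\sigma)$ by \eqref{eq_strict}. Hence $\nu_{\tau_0}=U$. Since this time is optimal, $\phi(\tau_0)\le V(\tau_0)=\rho_{\tau_0,U}[\phi(U)]$.

3. Let $\tau$ be optimal, and take $\tau'$ from Statement 2 of Lemma \ref{lem_improve}. Then $\xi(\tau)\le J(\tau,\tau')$, and by optimality both sides have the same image under $\rho_{S,\tau}$. So they are equal, which gives $V(\tau)=\xi(\tau)$ and $\tau\ge\nu_S$. Statement 1 of the lemma now gives $J(S,\tau)\le J(S,\nu_S)$.
\end{proof}

A pay-off $\phi$ is a \emph{$(\Theta,\rho)$-supermartingale} if $\rho_{S,\tau}[\phi(\tau)]\le\phi(S)$ whenever $S\le\tau$.

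\begin{corollary}[Snell envelope and dynamic programming]
Let $\rho$ be closed, let $U=T$, and let $\xi$ be regular at $T$. Then $V$ is the smallest $(\Theta,\rho)$-supermartingale dominating $\xi$, and $V(\theta_k)=\xi(\theta_k)\vee\rho_{\theta_k,\theta_{k+1}}[V(\theta_{k+1})]$ for all $k$.
\end{corollary}

\begin{proof}
We have $V(\tau)=J(\tau,\nu_\tau)\in L^p$ and $\rho_{S,\tau}[V(\tau)]=J(S,\nu_\tau)\le V(S)$. Any supermartingale $\phi\ge\xi$ satisfies $\phi(S)\ge J(S,\tau)$ for all $\tau\ge S$, so $\phi\ge V$. Finally, on $\{V(\theta_k)>\xi(\theta_k)\}$ we have $\nu_{\theta_k}=\nu_{\theta_{k+1}}$. On this set, $V(\theta_k)=J(\theta_k,\nu_{\theta_{k+1}})=\rho_{\theta_k,\theta_{k+1}}[V(\theta_{k+1})]$.
\end{proof}

\section{Closedness of monetary evaluations}\label{sec_mon}

\textbf{In the rest of the paper, $p=\infty$ and $\theta_k<\theta_{k+1}$ for all $k$.} We label $\theta_k$ by $k$ and $T$ by $\infty$. Then $\Theta$ becomes the set of $\N\cup\{\infty\}$-valued stopping times of the filtration $\cg_k:=\cf_{\theta_k}$, $\cg_\infty:=\cf_T$. We write $\cg_{\infty-}:=\bigvee_k\cg_k$, $E_k:=E[\,\cdot\,|\cg_k]$, and $\|\cdot\|$ for the norm of $L^\infty$. A pay-off regular at $\infty$ is a bounded adapted sequence $(\xi_n)_{n\le\infty}$ with $\limsup_n\xi_n\le\xi_\infty$.

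\begin{definition}
An evaluation is \emph{monetary} if each $\rho_{S,\tau}$ is the restriction of $\rho_S:=\rho_{S,\infty}$, and $\rho_S$ is cash-additive: $\rho_S[\eta+X]=\rho_S[\eta]+X$ for $X\in L^\infty(\cg_S)$.
\end{definition}

A monotone cash-additive operator is $1$-Lipschitz for $\|\cdot\|$. It is also \emph{local}: if $\eta\le\eta'$ on $A\in\cg_S$, then $\rho_S[\eta]\le\rho_S[\eta']$ on $A$. This follows from $\eta\le\eta'+\|\eta-\eta'\|\one_{A^c}$.

A \emph{$\rho$-chain} is a sequence $(\tau_j,X_j)_{j\in\N}$, where $(\tau_j)$ is non-decreasing in $\Theta$ and the $X_j\in L^\infty(\cg_{\tau_j})$ are uniformly bounded, such that
$$\tau_j<\tau_{j+1}\ \text{ and }\ X_j\le\rho_{\tau_j}[X_{j+1}]\ \text{ on }\{\tau_j<\infty\},\qquad X_{j+1}=X_j\ \text{ on }\{\tau_j=\infty\}.$$

\begin{lemma}\label{lem_chain}
For a monetary evaluation $\rho$, the following are equivalent.
\begin{itemize}
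\item[(a)] With maturity $\infty$, the time $\nu_S$ is optimal for all $S$ and all pay-offs regular at $\infty$.
\item[(b)] Every $\rho$-chain satisfies $X_0\le\rho_{\tau_0}[\limsup_jX_j]$.
\item[(c)] $\rho$ is closed.
\end{itemize}
\end{lemma}

\begin{proof}
By Theorem \ref{thm_main}, (c) implies (a), and (a) implies closedness at $\infty$. Assume the latter, and take a chain bounded by $C$ and $\eps>0$. For finite $n$, set $\phi_n:=X_j-\eps2^{-j}$ on $\{\tau_j=n\}$, and $\phi_n:=-C$ where $n$ is none of the $\tau_j$. Set $\phi_\infty:=\limsup_jX_j$. This pay-off is regular at $\infty$. On $\{\tau_j<\infty\}$, we have $\rho_{\tau_j}[\phi_{\tau_{j+1}}]\ge X_j-\eps2^{-j-1}>\phi_{\tau_j}$. Hence $X_0-\eps\le\rho_{\tau_0}[\phi_\infty]$, and (b) follows.

Assume (b), and let $\phi$ and $\tau_j\uparrow\tau$ be as in Definition \ref{def_closed}. Let $\tau_j'$ equal $\tau_j$ on $\{\tau_j<\tau\}$ and $\infty$ elsewhere. Then $(\tau'_j,\phi_{\tau_j})$ is a chain, and $\limsup_j\phi_{\tau_j}\le\phi_\tau$. So $\phi_{\tau_0}\le\rho_{\tau_0}[\phi_\tau]$ on $\{\tau_0<\tau\}$. On $\{\tau_0=\tau\}$, there is equality.
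\end{proof}

\subsection{A criterion on the one-step operators}

By \emph{one-step operators} we mean monotone cash-additive maps $r_k:L^\infty(\cg_{k+1})\to L^\infty(\cg_k)$, $k\in\N$, with $r_k[0]=0$. An \emph{extension} of $r=(r_k)$ is a monetary evaluation such that $\rho_k=r_k$ on $L^\infty(\cg_{k+1})$ for all $k$.

An \emph{$r$-submartingale} is a uniformly bounded adapted sequence $(Z_n)_{n\in\N}$ with $Z_n\le r_n[Z_{n+1}]$. This class is stable under stopping and under pairwise maxima. A sequence which has these properties from time $k$ onwards is completed by setting $Z_n:=r_n[Z_{n+1}]$ for $n<k$. For $\eta\in L^\infty(\cg_\infty)$, let $\cz(\eta)$ be the set of $r$-submartingales with $\liminf_nZ_n\le\eta$, and define
$$L_k[\eta]:=\esssup_{Z\in\cz(\eta)}Z_k,\qquad L_\infty[\eta]:=\eta,\qquad L_S[\eta]:=L_k[\eta]\ \text{ on }\{S=k\}.$$
We consider the following ``no escape'' condition.
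\begin{itemize}
\item[(NE)] Every $r$-submartingale with $\liminf_nZ_n\le0$ is non-positive.
\end{itemize}

\begin{theorem}\label{thm_onestep}
One-step operators $r$ have a closed extension if and only if (NE) holds. More precisely:
\begin{itemize}
\item[1.] Every closed extension $\rho$ satisfies $\rho\ge L$, and this inequality implies (NE).
\item[2.] Under (NE), $L$ is a closed extension.
\item[3.] If $\cg_\infty=\cg_{\infty-}$ and an extension $\rho$ satisfies (vii), then $\rho\le L$. In this case, $\rho$ is closed if and only if $\rho=L$.
\end{itemize}
\end{theorem}

\begin{proof}
1. Let $Z\in\cz(\eta)$. For finite stopping times $\sigma\le\sigma'$, Lemma \ref{lem_chain} applied to the chain $(\sigma+j,Z_{(\sigma+j)\wedge\sigma'})$ gives $Z_\sigma\le\rho_\sigma[Z_{\sigma'}]$. Put $\eta_0:=\liminf_nZ_n$, so that $E_n[\eta_0]\to\eta_0$. The stopping times
$$\tau_0:=k,\qquad\tau_{j+1}:=\inf\{n>\tau_j:Z_n\le E_n[\eta_0]+2^{-j}\}$$
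are therefore finite. Hence $(\tau_j,Z_{\tau_j})$ is a chain, and $\limsup_jZ_{\tau_j}\le\eta_0\le\eta$. We obtain $Z_k\le\rho_k[\eta]$. The case $\eta=0$ is (NE).

\smallskip
2. \textbf{Step 1: basic properties.} Let $Z\in\cz(\eta)$, $A\in\cg_n$ and $X\in L^\infty(\cg_n)$. Applying (NE) to $(\one_A(Z_m-X))_{m\ge n}$, we get
\begin{equation}\label{eq_NEloc}
\eta\le X\ \text{ on }A\quad\Longrightarrow\quad Z_n\le X\ \text{ on }A.
\end{equation}
In particular, $Z\le\|\eta\|$. Replacing $Z$ by $Z\vee(-\|\eta\|)$, we may restrict the supremum defining $L_k[\eta]$ to sequences bounded by $\|\eta\|$. Countably many of them can be pasted, from time $k$ onwards, along a $\cg_k$-measurable partition. So for each $\eps>0$ there is such a $Z$ with $Z_k\ge L_k[\eta]-\eps$.

The operator $L_k$ is monotone and cash-additive by its definition, and $L_k[0]=0$. For $X\in L^\infty(\cg_{k+1})$, the sequence equal to $X$ after time $k$ gives $L_k[X]\ge r_k[X]$. The opposite inequality follows from \eqref{eq_NEloc} with $n=k+1$. It remains to prove (v) and property (b) of Lemma \ref{lem_chain}.

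\textbf{Step 2: property (b).} Let $(\tau_j,X_j)$ be an $L$-chain bounded by $C$, and put $\eps_j:=\eps2^{-j}$. For $i,j\in\N$, choose $Z^{j,i}\in\cz(X_{j+1})$, bounded by $C$, with $Z^{j,i}_i\ge L_i[X_{j+1}]-\eps_{j+1}$. Fix $k\in\N$. For $n\ge k$, put $Y_n:=-C$ on $\{\tau_0\ne k\}$, and on $\{\tau_0=k\}$ put
$$Y_n:=\begin{cases}X_j-\eps_j&\text{if }n=\tau_j,\\ Z^{j,i}_n-\eps_{j+1}&\text{if }\tau_j=i<n<\tau_{j+1}.\end{cases}$$
On the $\cg_n$-measurable event $\{\tau_0=k,\ \tau_j=i\le n<\tau_{j+1}\}$, we have
$$Y_n\le Z^{j,i}_n-\eps_{j+1},\qquad Y_{n+1}\ge Z^{j,i}_{n+1}-\eps_{j+1}.$$
For $n=i$, the first inequality follows from $X_j\le L_i[X_{j+1}]$ and $\eps_j=2\eps_{j+1}$. On $\{\tau_{j+1}=n+1\}$, the second follows from \eqref{eq_NEloc}. In the other cases they are equalities. By locality, $Y$ is an $r$-submartingale.

We claim that $\liminf_nY_n\le\limsup_jX_j$. This is clear on $\{\tau_0\neq k\}$. Where all the $\tau_j$ are finite, we take $n=\tau_j$. Where $\tau_j=i$ and $\tau_{j+1}=\infty$, we use $\liminf_nZ^{j,i}_n\le X_{j+1}=\lim_lX_l$. Hence $X_0-\eps=Y_k\le L_k[\limsup_jX_j]$ on $\{\tau_0=k\}$. On $\{\tau_0=\infty\}$, there is nothing to prove.

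\textbf{Step 3: consistency.} By locality, it suffices to show $L_k[L_\tau[\eta]]=L_k[\eta]$ for $\tau>k$. If $Z\in\cz(\eta)$, then $(Z_{n\wedge\tau})_n\in\cz(L_\tau[\eta])$. This gives ``$\ge$''. For ``$\le$'', we apply Step 2 to the chain
$$(k,L_k[L_\tau[\eta]]),\quad(\tau,L_\tau[\eta]),\quad(\infty,\eta),\quad(\infty,\eta),\ \dots$$

\smallskip
3. Let $\eta_m:=\inf_{n\ge m}E_n[\eta]$, so that $\eta_m\uparrow\eta$. The sequence $Z_n:=\rho_n[\eta_m]$ satisfies $Z_n=r_n[Z_{n+1}]$, and $Z_n\le E_n[\eta]$ for $n\ge m$. Thus $Z\in\cz(\eta)$ and $\rho_k[\eta_m]\le L_k[\eta]$. By (vii), $\rho_k[\eta]\le L_k[\eta]$. The last claim follows from Statements 1 and 2.
\end{proof}

\subsection{Uniformly strictly monotone evaluations}

For a monetary evaluation with the Fatou property, LUSC can be replaced by a non-degeneracy condition. The condition says that a loss incurred with high conditional probability is noticed.

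\begin{theorem}\label{thm_uniform}
Let $\rho$ be monetary and satisfy (vii). Assume that there is $\delta\in(0,1)$ with the following property. For all $a,C>0$, there are $c>0$ and $k_0\in\N$ such that
\begin{equation}\label{eq_unif}
\rho_k[\eta-a\one_A]\le\rho_k[\eta]-c\quad\text{on }\{P(A|\cg_k)\ge1-\delta\},
\end{equation}
whenever $k_0\le k<\infty$, $\|\eta\|\le C$ and $A\in\cg_\infty$. Then $\rho$ is closed.
\end{theorem}

We first prove a one-sided version of L\'evy's zero-one law. It is a non-convex analogue of the asymptotic safety of \cite{FP}. Call $\rho$ \emph{relevant} if, for all $a>0$ and all $B\in\cg_{\infty-}$ with $P(B)>0$, there is $k\in\N$ with $P(\rho_k[-a\one_B]<0)>0$.

\begin{lemma}\label{lem_levy}
Let $\rho$ be monetary and relevant, and let it satisfy (vii). Let $\tau_j\ge j$ be stopping times, let $X_j\in L^\infty(\cg_{\tau_j})$ be uniformly bounded, and put $\eta:=\limsup_jX_j$. For each $a>0$, almost surely only finitely many of the events $B_j:=\{\tau_j<\infty,\ X_j>\rho_{\tau_j}[\eta]+a\}$ occur.
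\end{lemma}

\begin{proof}
Let $B:=\limsup_jB_j\in\cg_{\infty-}$, and let $\zeta_m:=\eta-\sup_{j\ge m}X_j$, so that $\zeta_m\uparrow0$. The stopping time $\sigma_m:=\inf\{\tau_j:j\ge m,\ B_j\text{ occurs}\}$ is at least $m$, and it is finite on $B$. For $j\ge m$, we have $\rho_{\tau_j}[\zeta_m]\le\rho_{\tau_j}[\eta]-X_j<-a$ on $B_j$. Hence $\rho_{\sigma_m}[\zeta_m]\le-a\one_B$. By (v), $\rho_k[\zeta_m]\le\rho_k[-a\one_B]$ for $m\ge k$. By (vii), $\rho_k[-a\one_B]\ge0$ for all $k$. So $P(B)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_uniform}]
For $B\in\cg_{\infty-}$ we have $P(B|\cg_k)\to\one_B$, so \eqref{eq_unif} implies that $\rho$ is relevant. Let $(\tau_j,X_j)$ be a chain bounded by $C$, and put
$$\eta:=\limsup_jX_j,\qquad M_j:=\rho_{\tau_j}[\eta],\qquad d_j:=\|(X_j-M_j)^+\|.$$
For $l\ge j$, we have $X_j\le\rho_{\tau_j}[X_l]$ and $M_j=\rho_{\tau_j}[M_l]$. Hence $d_j$ increases to a finite limit $d$. By Lemma \ref{lem_chain}, it suffices to show that $d=0$.

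Suppose $d>0$. Let $a:=d/2$, take $c$ and $k_0$ from \eqref{eq_unif}, and let $B_l$ be as in Lemma \ref{lem_levy}. Since $X_l=M_l$ on $\{\tau_l=\infty\}$, we have $X_l\le M_l+d-a\one_{B_l^c}$. For $j\ge k_0$ and finite $k,l\ge j$, it follows that
$$X_j\le\rho_k[M_l-a\one_{B_l^c}]+d\le M_j+d-c\quad\text{on }\{\tau_j=k\}\cap\{P(B_l^c|\cg_k)\ge1-\delta\}.$$
By Lemma \ref{lem_levy}, $P(B_l^c|\cg_k)\to1$ as $l\to\infty$. So these events cover $\{\tau_j<\infty\}$. Thus $d_j\le(d-c)^+$ for all $j\ge k_0$, which is a contradiction.
\end{proof}

\subsection{Convex evaluations}

Let $\rho$ be monetary and satisfy (vii). Assume that it is \emph{convex}, meaning that each $\rho_k$ is convex with respect to $\cg_k$-measurable weights. Let $r_k$ be its one-step operators, and let $\mathcal D_k$ be the set of $\cg_{k+1}$-measurable $D\ge0$ with $E_k[D]=1$. The representation theorem of \cite{DS}, applied to the conditional convex risk measure $X\mapsto r_k[-X]$, which is continuous from above, states that
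\begin{equation}\label{eq_dual}
r_k[X]=\esssup_{D\in\mathcal D_k}\big(E_k[DX]-\alpha_k(D)\big),\qquad\alpha_k(D):=\esssup_{Y\in L^\infty(\cg_{k+1})}\big(E_k[DY]-r_k[Y]\big)\ge0.
\end{equation}
A \emph{density process} is a martingale $\Lambda_n=\prod_{k<n}D_k$ with $D_k\in\mathcal D_k$. Put $\beta_n:=\Lambda_n\alpha_n(D_n)$, with $0\cdot\infty=0$. We say that $\Lambda$ has \emph{finite penalty} if $\sum_nE[\beta_n]<\infty$.

\begin{theorem}\label{thm_convex}
Assume $\cg_\infty=\cg_{\infty-}$. Let $\rho$ be a convex monetary evaluation which satisfies (vii) and $\rho_k\ge E_k$ for all $k$. The following are equivalent:
\begin{itemize}
\item[(a)] $\rho$ is closed;
\item[(b)] (NE) holds;
\item[(c)] each density process with finite penalty is uniformly integrable.
\end{itemize}
\end{theorem}

For a convex functional, continuity from above is a weak compactness condition on whole level sets of the penalty; see \cite{JST}. Condition (c) concerns one density process at a time.

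\begin{proof}
Theorem \ref{thm_onestep} shows that (a) implies (b). For the other implications, we note from \eqref{eq_dual} that
\begin{equation}\label{eq_pen}
\Lambda_nr_n[X]\ge E_n[\Lambda_{n+1}X]-\beta_n,\qquad X\in L^\infty(\cg_{n+1}).
\end{equation}

Assume (b), and let $\Lambda$ have finite penalty and almost sure limit $\Lambda_\infty$. Set
$$\Sigma_n:=\Lambda_n-E_n[\Lambda_\infty],\qquad R_n:=E_n\Big[\sum_{i\ge n}\beta_i\Big],\qquad Z_n:=\frac{(\Sigma_n-R_n)^+}{1+\Lambda_n}.$$
The martingale $\Sigma$ satisfies $0\le\Sigma_n\le\Lambda_n$ and $\Sigma_n\to0$. So $0\le Z_n\le1$ and $Z_n\to0$. Adding the inequality $r_n\ge E_n$ to \eqref{eq_pen}, we get
$$(1+\Lambda_n)\,r_n[Z_{n+1}]\ge E_n[(\Sigma_{n+1}-R_{n+1})^+]-\beta_n\ge\Sigma_n-R_n.$$
Since also $r_n[Z_{n+1}]\ge0$, the sequence $Z$ is an $r$-submartingale. By (NE), $\Sigma_n\le R_n$. Hence $E[\Sigma_0]\le E[R_n]\to0$, so $\Sigma=0$. This proves (c).

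Assume (c). By Statement 3 of Theorem \ref{thm_onestep}, it suffices to show that $Z_k\le\rho_k[\eta]$ for $Z\in\cz(\eta)$. Let $\eps>0$. For $n<k$, take $D_n=1$, which has zero penalty. For $n\ge k$, by \eqref{eq_dual} and countable pasting, choose $D_n\in\mathcal D_n$ such that
\begin{equation}\label{eq_choice}
Z_n\le E_n[D_nZ_{n+1}]-\alpha_n(D_n)+\eps2^{-n}.
\end{equation}
Multiplying by $\Lambda_n$, taking expectations and summing, we get $\sum_nE[\beta_n]\le2\sup_n\|Z_n\|+2\eps$. By (c), $\Lambda_n\to\Lambda_\infty$ in $L^1$. Let $Q:=\Lambda_\infty\cdot P$. By \eqref{eq_choice}, the sequence $(Z_n-\eps2^{1-n})_{n\ge k}$ is a bounded $Q$-submartingale. So $Z_n$ converges $Q$-a.s., and its limit is at most $\eta$. Therefore $E[\Lambda_n(Z_n-\eta)^+]\to0$.

Let $M_n:=\rho_n[\eta]\ge E_n[\eta]$. We multiply \eqref{eq_choice} by $\Lambda_n$ and subtract \eqref{eq_pen} with $X=M_{n+1}$. The penalties cancel, and iteration gives
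$$Z_k-M_k\le E_k[\Lambda_n(Z_n-M_n)]+2\eps\le E_k[\Lambda_n(Z_n-\eta)^+]+2\eps.$$
We let $n\to\infty$, and then $\eps\to0$.
\end{proof}

\section{Examples}\label{sec_ex}

\subsection{An evaluation without an optimal stopping time}\label{sub_counter}

The following example shows that (i)--(vii) do not suffice, and that \eqref{eq_unif} cannot be weakened to strict monotonicity.

Let $\Omega=\{1,2,\dots\}$, $P(\{n\})=2^{-n}$, $N(\omega)=\omega$, $\cg_k=\sigma(N\wedge(k+1))$ and $\cg_\infty=\sigma(N)$. Let $\mathcal Q$ be the set of probabilities on $\Omega$ with $2^{-k-1}\le Q(N=k+1\,|\,N>k)\le1/2$ for all $k$. Put $\rho_k[\eta]:=\sup_{Q\in\mathcal Q}E_Q[\eta|\cg_k]$.

Any finite number of the hazard rates can be chosen independently of the others, so $\rho_k\circ\rho_m=\rho_k$ for $k\le m$. The set $\{N>k\}$ is an atom of $\cg_k$. Hence, for each stopping time $\tau$, there is $m\le\infty$ such that $\tau=m$ on $\{N>m\}$ and $\tau\ge N$ elsewhere, and then $\rho_\tau=\rho_m$. So $\rho$ is a sublinear monetary evaluation. It satisfies (vii), being a supremum of expectations. It is strictly monotone, since $\inf_{Q\in\mathcal Q}Q(\{n\})>0$ for all $n$.

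Let $q_k:=\max_{Q\in\mathcal Q}Q(N>k)=\prod_{i<k}(1-2^{-i-1})$, which is bounded away from $0$. The pay-off $\xi_k:=(1-2^{-k})q_k^{-1}\one_{\{N>k\}}$, $\xi_\infty:=0$, is regular at $\infty$. We have $\rho_0[\xi_\tau]=1-2^{-m}$ if $m<\infty$, and $\rho_0[\xi_\tau]=0$ if $m=\infty$. The value $1$ is not attained.

\subsection{Iterated distortions}

A \emph{distortion} is a non-decreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We assume neither continuity nor concavity. For bounded $X$, let
$$I_g(X):=\int_0^\infty g(P(X>x))\,dx-\int_{-\infty}^0\big(1-g(P(X>x))\big)\,dx.$$
The conjugate distortion $g^*(u):=1-g(1-u)$ satisfies $I_{g^*}(X)=-I_g(-X)$. Let $\hat g$ be the least concave majorant of $g$, and put
$$h(g):=\int_0^1\sqrt{\hat g'(u)}\,du.$$
By the Cauchy--Schwarz inequality, $h(g)\le1$, with equality if and only if $g(u)\le u$ for all $u$.

Given distortions $g_k$, let $r_k[X]$ be $I_{g_k}$ computed under the conditional law of $X$ given $\cg_k$. Define $r_k^*$ in the same way from $g_k^*$. These are positively homogeneous one-step operators. For concave distortions, their iterates are the iterated spectral risk measures of \cite{MPS}.

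\begin{theorem}[A Kakutani-type dichotomy]\label{thm_dicho}
Assume that $\cg_\infty=\cg_{\infty-}$, and that for each $k$ there is a $\cg_{k+1}$-measurable variable $\chi_k$, uniform on $[0,1]$ and independent of $\cg_k$.
\begin{itemize}
\item[1.] Suppose $\sum_k(1-h(g_k))=\infty$. For each $\eps\in(0,1)$, there is a $[0,1]$-valued pay-off, regular at $\infty$, such that $V(0)\ge1-\eps$ and $\xi(\nu_0)=0$ under every extension of $r$ (with maturity $\infty$).
\item[2.] Suppose $\sum_k(1-h(g_k))<\infty$. Then $L$ is a closed extension of $r$, and every extension satisfying (vii) is equal to $L$.
\item[3.] If, in addition to the hypothesis of Statement 2, $\sum_k(1-h(g_k^*))<\infty$, then
$$L_k[\eta]=\lim_{n\to\infty}r_k\circ\cdots\circ r_{n-1}\big[E_n[\eta]\big]$$
in $L^\infty$, uniformly over $\|\eta\|\le1$.
\end{itemize}
In particular, an extension satisfying (vii) is closed if and only if $\sum_k(1-h(g_k))<\infty$.
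\end{theorem}

The role of $h$ is explained by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem_hell}
For every distortion $g$, we have $h(g)^2=\inf E[1/W]\,I_{g^*}(W)$. The infimum is over all laws of $W$ with compact support in $(0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_dicho}]
Write $h_k:=h(g_k)$ and $h_k^*:=h(g_k^*)$.

\textbf{Step 1: the divergent case.} By Lemma \ref{lem_hell}, there are functions $W_k$ of $\chi_k$, bounded and bounded away from $0$, with $I_{g_k^*}(W_k)=1$ and $E[1/W_k]\le h_k^2+2^{-k}$. Put $\Pi_n:=\eps\prod_{k<n}W_k$. Then $r_n[1-\Pi_{n+1}]=1-\Pi_n$, and
$$P(\Pi_n<1)\le E[1/\Pi_n]\le\eps^{-1}\exp\Big(2-\sum_{k<n}(1-h_k^2)\Big)\longrightarrow0.$$
So $\sigma:=\inf\{n:\Pi_n\ge1\}$ is finite. The sequence $Z_n:=(1-\Pi_{n\wedge\sigma})^+$ is an $r$-submartingale with values in $[0,1]$. It starts from $1-\eps$, is positive before $\sigma$, and vanishes from $\sigma$ onwards.

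Let $\xi_n:=(1-2^{-n})Z_n$ and $\xi_\infty:=0$. On $\{n<\sigma\}$, we have $V(n)\ge r_n[\xi_{n+1}]\ge(1-2^{-n-1})Z_n>\xi_n$. Hence $\nu_0\ge\sigma$ and $\xi(\nu_0)=0$. Moreover, $V(0)\ge\sup_n\rho_0[\xi_n]\ge1-\eps$. This proves Statement 1.

\textbf{Step 2: an upper bound.} From now on, $\sum_k(1-h_k)<\infty$, so that $\pi_n:=\prod_{k\ge n}h_k^2\to1$. We write $H_n(Y):=1/E_n[1/Y]$. Let $Z\in\cz(\eta)$ and $C>\|\eta\|\vee\sup_n\|Z_n\|$. We have $r_n^*[C-Z_{n+1}]\le C-Z_n$. Lemma \ref{lem_hell}, applied to conditional laws, gives
$$E_n\Big[\frac1{C-Z_{n+1}}\Big]\ge\frac{h_n^2}{C-Z_n}.$$
Thus $\pi_n/(C-Z_n)$ is a bounded submartingale in the usual sense. It converges, and its limit is at most $1/(C-\eta)$. Consequently,
\begin{equation}\label{eq_harm}
Z_n\le C-\pi_nH_n(C-\eta).
\end{equation}
For $\eta=0$, this gives $Z_k\le r_k\circ\cdots\circ r_{n-1}[Z_n]\le C(1-\pi_n)\to0$. So (NE) holds, and $L$ is a closed extension by Theorem \ref{thm_onestep}.

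Now let $\|\eta\|\le1$ and $C>1$. The inequality $1/(C+\eta)\le(C-\eta)/(C^2-1)$ gives
\begin{equation}\label{eq_mean}
H_n(C+\eta)\ge\frac{C^2-1}{C-E_n[\eta]}\ge C+E_n[\eta]-\frac1{C-1}.
\end{equation}
Only sequences bounded by $1$ are needed to compute $L_n[\eta]$. So \eqref{eq_harm}, together with \eqref{eq_mean} for $-\eta$, yields $L_n[\eta]\le E_n[\eta]+(1-\pi_n)(C+1)+1/(C-1)$. We optimize over $C$ and use homogeneity. This gives constants $e_n\to0$ such that, for all $\eta$,
\begin{equation}\label{eq_up}
L_n[\eta]\le E_n[\eta]+e_n\|\eta\|.
\end{equation}

\textbf{Step 3: a lower bound.} Suppose also that $\sum_k(1-h_k^*)<\infty$, and let $\pi_n^*:=\prod_{k\ge n}(h_k^*)^2$. Let $\|\eta\|\le1<C$. Lemma \ref{lem_hell} for $g_n^*$ gives
$$r_n[H_{n+1}(C+\eta)]\ge(h_n^*)^2H_n(C+\eta).$$
So $Z_n:=\pi_n^*H_n(C+\eta)-C$ is an $r$-submartingale. It converges to $\eta$, because $\cg_\infty=\cg_{\infty-}$. Hence $L_n[\eta]\ge Z_n$. By \eqref{eq_mean}, after enlarging the constants $e_n\to0$, we get for all $\eta$
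\begin{equation}\label{eq_low}
L_n[\eta]\ge E_n[\eta]-e_n\|\eta\|.
\end{equation}
We have $L_k=r_k\circ\cdots\circ r_{n-1}\circ L_n$, and each $r_i$ is $1$-Lipschitz. So \eqref{eq_up} and \eqref{eq_low} prove Statement 3.

\textbf{Step 4: uniqueness.} We return to the hypothesis of Statement 2. Let $\rho$ be an extension satisfying (vii). Suppose that $\sum_k(1-h_k^*)=\infty$. Step 1, applied to $(g_k^*)$, gives a finite stopping time $\sigma$ and an $r^*$-submartingale with $Z_0=1/2$ and $Z_n\le\one_{\{\sigma>n\}}$. Then $\rho_0[-\one_{\{\sigma>n\}}]\le\rho_0[-Z_n]\le-1/2$ for all $n$, which contradicts (vii). So the conjugate series converges, and \eqref{eq_low} holds.

By Theorem \ref{thm_onestep}, $\rho\le L$. Hence $\rho_k[-a\one_B]\le a(e_k-P(B|\cg_k))$ by \eqref{eq_up}, and $\rho$ is relevant. Lemma \ref{lem_levy}, with $\tau_j=j$ and $X_j=E_j[\eta]$, gives $\liminf_m\rho_m[\eta]\ge\eta$. For finite $m>n$, the operators $\rho_n$ and $L_n$ agree on $L^\infty(\cg_m)$. Therefore
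$$\rho_n[\eta]=L_n[\rho_m[\eta]]\ge E_n[\rho_m[\eta]]-e_n\|\eta\|.$$
By Fatou's lemma and \eqref{eq_up}, $\rho_n[\eta]\ge E_n[\eta]-e_n\|\eta\|\ge L_n[\eta]-2e_n\|\eta\|$. We apply $r_k\circ\cdots\circ r_{n-1}$ and let $n\to\infty$. This gives $\rho_k\ge L_k$, so $\rho=L$.

The last assertion of the theorem follows from Statements 1 and 2 and Lemma \ref{lem_chain}.
\end{proof}

\begin{remark}[Optimism and pessimism]
Under the assumptions of Theorem \ref{thm_dicho}, consider the neo-additive operators of \cite{CEG},
$$r_k[X]=(1-\lambda_k-\mu_k)E_k[X]+\lambda_k\esssup(X|\cg_k)+\mu_k\essinf(X|\cg_k),$$
where $\lambda_k,\mu_k\ge0$ and $\lambda_k+\mu_k\le1$. Here $g_k(u)=\lambda_k+(1-\lambda_k-\mu_k)u$ on $(0,1)$, so $h(g_k)^2=1-\lambda_k$ and $h(g_k^*)^2=1-\mu_k$. A closed extension exists \emph{if and only if} $\sum_k\lambda_k<\infty$, whatever the $\mu_k$.

Let $A_n:=\{\chi_0\le1/n\}$. Every extension satisfies $\rho_0[\one_{A_n}]\ge\lambda_0$ and $\rho_0[-\one_{A_n}]\le-\mu_0$. So LUSC at $T$ fails if $\lambda_0>0$, and (vii) fails if $\mu_0>0$. A closed evaluation can therefore violate both hypotheses of GQY. If $\sum_k\lambda_k<\infty$ and all $\mu_k=0$, then $L$ satisfies (vii) by Statement 3. Thus closedness is strictly weaker than LUSC even under the Fatou property.
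\end{remark}

\begin{remark}[Other distortions]
The series $\sum_k(1-h(g_k))$ is easy to evaluate.
\begin{itemize}
\item[--] For quantiles $g_k(u)=\one_{\{u>b_k\}}$ and for tail means $g_k(u)=1\wedge(u/b_k)$, with $0<b_k<1$, we have $h(g_k)^2=b_k$. The series converges if and only if $\sum_k(1-b_k)<\infty$.
\item[--] For $g_k(u)=u^{\gamma_k}$ with $\gamma_k>0$, we have $1-h(g_k)^2=\big((1-\gamma_k)^+/(1+\gamma_k)\big)^2$. The series converges if and only if $\sum_k((1-\gamma_k)^+)^2<\infty$.
\item[--] If $g_k=g$ for all $k$, the series converges if and only if $g(u)\le u$ for all $u$.
\end{itemize}
\end{remark}

\section{Appendix: proof of Lemma \ref{lem_hell}}

Let $W$ have compact support in $(0,\infty)$, with distribution function $F$ and quantile function $w$. The function $\hat g$ is non-decreasing, and $1-g(v)\ge1-\hat g(v)\ge\int_v^1\hat g'(u)\,du$. By Fubini's theorem,
\begin{equation}\label{eq_quant}
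I_{g^*}(W)=\int_0^\infty\big(1-g(F(x))\big)\,dx\ge\int_0^1w(u)\,\hat g'(u)\,du.
\end{equation}
Since $E[1/W]=\int_0^1du/w(u)$, the Cauchy--Schwarz inequality gives $E[1/W]\,I_{g^*}(W)\ge h(g)^2$.

For the converse, let $f_m$ be the least concave function on $[0,1]$ which dominates $g$ at the points $i2^{-m}$. It is a polygonal line with vertices $(u_i,g(u_i))$, where $0=u_0<\dots<u_l=1$, and with slopes $s_1\ge\dots\ge s_l\ge0$. For $\delta>0$, let $W$ take the value $w_i:=(s_i+\delta)^{-1/2}$ with probability $u_i-u_{i-1}$. The $w_i$ are non-decreasing, so the equality in \eqref{eq_quant} gives
$$I_{g^*}(W)=\sum_iw_i\big(g(u_i)-g(u_{i-1})\big)\le\sum_i\sqrt{s_i+\delta}\,(u_i-u_{i-1})=E[1/W].$$
Letting $\delta\to0$, we see that the infimum is at most $\big(\int_0^1\sqrt{f_m'}\,\big)^2$.

The functions $f_m$ increase to a concave function $f\le\hat g$, which dominates $g$ at all dyadic points. Since $f$ is continuous on $(0,1)$ and $g$ is non-decreasing, approximation from the right gives $f\ge g$. Hence $f=\hat g$. By concavity, $f_m'\to\hat g'$ almost everywhere. The functions $\sqrt{f_m'}$ are bounded in $L^2(0,1)$, so they are uniformly integrable. Therefore $\int_0^1\sqrt{f_m'}\to h(g)$. \qed

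\end{document}
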